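# The Trade-off Between Regret, Labels and Sensing in Online Classification on Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—A system that classifies a stream of requests with a pool of $K$ classifiers pays for its mistakes, for true labels, and for the classifiers it activates. We determine, up to logarithmic factors, how many labels it needs when the data and the labels are arbitrary. Suppose that the best classifier makes at most $L$ mistakes in $T$ requests and the target regret is $R$, and put $J=1+L/R$. For every pool the answer is $J^2+\min\{\mathfrak e,T/R\}$, where $\mathfrak e$ is the eluder dimension of the pool. The costs of noise and of pool structure therefore add rather than multiply. Our algorithm takes $O(K)$ expected time per request, bases each decision on $1+\varepsilon$ classifiers on average, and occasionally audits the whole pool. If no decision may use more than $M$ classifiers, $\mathfrak e$ is multiplied by $1+J/M$, and we prove that this is unavoidable. In particular, selecting exactly one classifier per request can cost polynomially more labels.

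**Index Terms**—Online learning, active learning, selective sampling, classifier selection, eluder dimension, wireless health

## I. INTRODUCTION

A wearable activity monitor has two scarce resources. Running a classifier drains the batteries of its sensors, and obtaining a true label takes the time of a patient or a clinician. Xu, Song, van der Schaar, Xu and Pottie [1] addressed both by running one classifier per request and asking for labels only in exploration slots. They proved that the regret is sublinear.

Their work raises three questions: 1) How many labels are really needed? Their schedule ignores what the classifiers say, and there is no lower bound. 2) What happens when users and activities change? This motivates their design, but their analysis assumes fixed reward distributions. 3) What is lost by running a single classifier instead of an ensemble?

We answer these questions for arbitrary streams. Suppose that a decision may use at most $M$ classifiers, and $1+\varepsilon$ on average. Up to logarithmic factors, the number of labels needed for regret $R$ is

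$$J^2+\min\Big\{\mathfrak e\,\Gamma,\ \frac TR\Big\},\qquad J=1+\frac LR,\qquad \Gamma=\min\Big\{J,\ \frac1\varepsilon+\frac JM\Big\}.\tag{1}$$

First, we give an algorithm that attains (1) for every pool. Second, when $M\ge J$ and $\varepsilon$ is any fixed constant, we show that it is optimal for every individual pool, even against algorithms that keep all sensors on. Third, we show that the factor $\Gamma$ is necessary in the worst case over pools, for all $M$ and $\varepsilon$.

Section II discusses related works and Section III describes the model. Section IV presents the algorithm, and Section V the lower bounds. Section VI puts a price on labels and removes the need to know $L$. Section VII concludes. Proofs are in the appendices.

## II. RELATED WORKS

### A. Classification with costly sensing

Seldin et al. [2] study limited expert advice and paid observations. Zolghadr et al. [3] study online learning with costly features and labels. Like [1], these works give regret bounds that are powers of the horizon. In contrast, our bounds depend on the quality and structure of the pool. It is at this resolution that the factor $\Gamma$ becomes visible.

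### B. Ensemble learning

Our algorithm is built on exponential weights [4], with specialists [5] that have individual learning rates [6]. It uses its own prediction as a control variate, as in doubly robust estimation [7]. Requesting labels in proportion to disagreement goes back to query by committee [8]. For strongly convex losses, van der Hoeven et al. [9] observed that the gain from aggregation can be spent on skipping labels. That gain comes from curvature, which the zero-one loss lacks. We obtain a gain from a sequential vote and keep a separate account of it for each classifier.

### C. Label-efficient prediction and active learning

For arbitrary streams, the small-loss bound of Cesa-Bianchi, Lugosi and Stoltz [10] gives regret $R$ with about $(TJ/R)\ln K$ labels. Castro et al. [11] keep worst-case regret and use about $\sqrt T/\Delta^2$ labels when one expert is better by $\Delta$ in expectation in every round. Sekhari et al. [12] allow arbitrary inputs, but assume that the labels come from a well-specified model. Their label bound multiplies an eluder dimension by a regression regret and an inverse squared margin.

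The closest result is due to Hanneke [13]. Consider i.i.d. data, VC dimension $d$, star number $\mathfrak s$ and best error rate $\beta$. He shows that excess risk $\epsilon$ can be reached with $\tilde O(d\beta^2/\epsilon^2+d\min\{\mathfrak s,1/\epsilon\})$ labels, which removed the disagreement coefficient from the leading term. With $\beta=L/T$ and $\epsilon=R/T$, the case $\Gamma=O(1)$ of (1) is the counterpart of his theorem for cumulative regret, with no distributional assumption. The eluder dimension [14], [15] takes the place of the star number.

## III. SYSTEM MODEL

### A. Requests and Classifiers

The pool $\mathcal F$ consists of $K\ge2$ distinct classifiers $f:\mathcal X\to\mathcal Y$, where $\mathcal Y$ is a finite set of activities. A *stream* is any sequence $(x_t,y_t)_{t\le T}$, with $T\ge2$, fixed in advance. The instance $x_t$ contains the user's context and everything the sensors could measure. Thus a member of $\mathcal F$ may be a personalized rule that assigns a base classifier to each context.

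### B. Activity Classification Module

Activating $f$ in slot $t$ reveals $f(x_t)$. Each slot has three steps.

1. **Decision.** The module activates classifiers one at a time, adaptively, and then outputs $\hat y_t$. These classifiers form the *panel*.
2. **Audit.** It may then activate the whole pool.
3. **Label.** It may then request $y_t$. Otherwise it receives no feedback.

Let $M\ge1$ be an integer and $0<\varepsilon\le1$. An algorithm is *$(M,\varepsilon)$-frugal* if, on every stream, each panel has at most $M$ members and the expected total number of panel members other than the first is at most $\varepsilon T$. Classifier selection is the case $M=1$. Unlike [1], we allow audits, and we account for sensing separately from the reward.

### C. Learning Regret and Label Complexity

Let $m_t=\mathbf 1\{\hat y_t\ne y_t\}$, and define

$$L^*=\min_{f\in\mathcal F}\sum_{t=1}^T\mathbf 1\{f(x_t)\neq y_t\},\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t=1}^Tm_t-L^*.$$

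An algorithm has an *$(R,Q)$-guarantee at level $L$* if, on every stream with $L^*\le L$, its regret is at most $R$ and it requests at most $Q$ labels in expectation.

Throughout, $J$ and $\Gamma$ are as in (1), $h=6+\ln K$, and $c,C$ are positive absolute constants. The notation $\tilde O$ hides powers of $\ln(KT)$.

## IV. ONLINE CLASSIFICATION WITH CHALLENGES

The expensive requests are those on which a few classifiers dissent from a large consensus. There may be very many of them, and any dissenter might be right. Our algorithm sometimes checks its chosen classifier against others and overrules it if it stands alone. This gives the algorithm a lead over each classifier, proportional to how often that classifier has dissented from a consensus. A classifier that is far behind can be monitored at a low rate. The eluder dimension limits how often a classifier that is not yet far behind can dissent.

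### A. Algorithm Description

The parameters are $R$, an audit probability $p$, a challenge probability $\gamma\le1/2$ and a panel limit $M$. We use the following notions.

- **Counters.** $n(f)$ counts the audited slots in which $f$ dissented from a large consensus.
- **Stages.** Classifier $f$ is in stage $j(f)=\big\lfloor\log_2\big(1+\frac{\gamma n(f)}{2pR}\big)\big\rfloor$. Stage $j$ has learning rate $\eta_j=4(h+j)/(2^jR)$, which decreases in $j$.
- **Weights.** There is a weight $w(f,j)$ for each classifier and each stage $j\ge0$. Their sum over all classifiers and stages is $W$.
- **Sampling distribution.** $P(f)=\eta_{j(f)}w(f,j(f))/V$, where $V$ is the normalizing constant.

**Algorithm 1** Challenge and Audit

Start a *run* by setting $n(f)=0$ and $w(f,j)=2^{-j-1}/K$, so that $W=1$. In each slot $t$:

1. Draw $F_1\sim P$. If $M\ge2$, then with probability $\gamma$ hold a *challenge*: draw $F_2,\dots,F_M\sim P$ independently and, if they all give the same label, let $\hat y_t$ be that label. In every other case let $\hat y_t=F_1(x_t)$.
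2. Define the dissenters $S_t=\{f:f(x_t)\ne\hat y_t\}$, their mass $u_t=P(S_t)$, and $\chi_t=\mathbf 1\{u_t\le\frac1{2M}\}$. Call the slot *quiet* if $\chi_t=1$. Audit with probability $p$, which reveals these quantities. If there is no audit, or $S_t=\emptyset$, go to the next slot.
3. Let $j_t=\min_{f\in S_t}j(f)$. Request the label with probability $q_t=\max\{u_t,\,2\eta_{j_t}/p\}$. Let $Z_t$ indicate a request.
4. For each $f\in S_t$, put
$$\hat g_t(f)=\frac1p\Big(-1+\frac{Z_tm_t}{q_t}\big(1+\mathbf 1\{f(x_t)=y_t\}\big)\Big),\qquad z_t(f)=\eta_{j(f)}\Big(\hat g_t(f)+\frac{\gamma\chi_t}{2p}\Big).$$
Multiply $w(f,j(f))$ by $e^{z_t(f)}$, and then add $\chi_t$ to $n(f)$.
5. If $W>e^h$, start a new run.

The members of a challenge are drawn and activated in order. The challenge stops as soon as $F_2$ agrees with $F_1$ or a later member disagrees with $F_2$, since the output is then $F_1(x_t)$. Only $W$, the counters and the $K$ current weights need to be stored.

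### B. Learning Regret and Label Analysis

**Definition.** An *eluder sequence* is a sequence $(x_s,a_s,f_s)_{s\le k}$ in $\mathcal X\times\mathcal Y\times\mathcal F$ such that $f_s(x_s)\ne a_s$, and $f_s(x_r)=a_r$ for all $r<s$. The *eluder dimension* $\mathfrak e$ is the greatest length of such a sequence.

We always have $2\le\mathfrak e\le K$, and $\mathfrak e$ can be far smaller than $K$. For example, all assignments of $K_0$ base classifiers to $N$ context cells form a pool with up to $K_0^N$ members and $\mathfrak e\le NK_0$.

**Theorem 1.** *Let $L\ge0$ and $R>0$ satisfy $R^2\ge1000h(L+R)$. For every pool and all $M,\varepsilon$, Algorithm 1 with suitable parameters is $(M,\varepsilon)$-frugal, audits each slot with probability $p=1000hJ/R$, and has a $(2R,Q)$-guarantee at level $L$ with*

$$Q\le C\Big(J^2\ln K+\min\Big\{\mathfrak e\,\Gamma\ln T\,\ln(KT),\ \frac TR\ln K\Big\}\Big).$$

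*The parameters do not depend on $T$ or $\mathfrak e$.*

*Proof:* See Appendix A.

The condition on $R$ amounts to $R\gtrsim\sqrt{L\ln K}+\ln K$. This is the regret bound of exponential weights with all labels and all sensors. Above that scale, the fraction of audited slots tends to zero.

The theorem also applies to infinite classes. Recall that the Littlestone dimension is the largest depth of a *shattered tree*. This is a complete binary tree with an instance at each internal node and distinct labels on its two outgoing edges, in which every root-to-leaf path agrees with some classifier.

**Corollary 1.** *Let $\mathcal F$ be any class of binary classifiers with finite Littlestone dimension $D\ge1$, and let $x_t$ be observed. If $R^2\ge CD(L+R)\ln T$, there is an $(R,Q)$-guarantee at level $L$ with*

$$Q=O\big(D\ln T\,[J^2+\min\{\mathfrak e\ln T,\ T/R\}]\big).$$

*Proof:* See Appendix A.

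## V. LOWER BOUNDS

### A. Every Pool

**Theorem 2.** *Let $1\le R\le T/16$ and $L\le T$. For every pool, any algorithm with an $(R,Q)$-guarantee at level $L$ satisfies*

$$Q\ge c\big(J^2+\min\{\mathfrak e,T/R\}\big),$$

*even if it sees $x_t$ before deciding. If the pool shatters a tree of depth $D$ and $L\ge\max\{D,16R\}$, then also $Q\ge cDJ^2$.*

*Proof:* See Appendix B.

Together, Theorems 1 and 2 determine the label complexity of every pool up to logarithmic factors. They also show that an average of $1.01$ classifiers per decision is as good as the full ensemble, to the same accuracy.

### B. The Price of Small Panels

Let $\mathcal F_K$ be the pool of $K$ unrelated classifiers: $\mathcal X=\{0,1\}^K$ and $f_i(x)=x(i)$. Its eluder dimension is $K$.

**Theorem 3.** *Let $\max\{1,\ln T\}\le R\le T/16$ and $L\le T$. Any $(M,\varepsilon)$-frugal algorithm for $\mathcal F_K$ with an $(R,Q)$-guarantee at level $L$ satisfies*

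$$Q\ge\frac{c}{\ln^2(2J)}\min\Big\{K\Gamma,\ \frac TR\Big\},$$

*even if it audits every slot.*

*Proof:* See Appendix C.

Panels can thus be small on average, but they must be allowed to grow large. The proof constructs streams on which no vote of $M$ classifiers is noticeably better than a single classifier, so that no lead can be built.

As an example, take $L=T^{2/3}$, $R=T^{1/2}$ and $K=T^{1/3}$ unrelated classifiers. Up to logarithmic factors, the label counts are as follows.

| Method | Labels |
|---|---|
| Bound of [10] | $T^{2/3}$ |
| Optimum with one classifier per decision, or any bounded number | $T^{1/2}$ |
| Optimum with $1.01$ classifiers per decision on average | $T^{1/3}$ |
| Optimum with all classifiers always on | $T^{1/3}$ |

## VI. ACTIVE LEARNING WITH A LABEL PRICE

As in [1], we now charge $\delta$ for each label. The *priced regret* is $\mathrm{Reg}(T)$ plus $\delta$ times the expected number of labels. Define

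$$\Psi(L)=(\delta L^2)^{1/3}+\min\{\delta\mathfrak e,\ \sqrt{\delta T}\}.$$

**Theorem 4.** *Let $1\le\delta\le T$. For every pool there is an algorithm that does not know $L^*$, uses at most two classifiers per decision on average, and has priced regret $\tilde O(\Psi(L^*))$ on every stream. For every pool and every $L\le T$, any algorithm has priced regret at least $c\Psi(L)$ on some stream with $L^*\le L$.*

*Proof:* See Appendix D.

For a fixed pool, the horizon enters only through logarithms. The familiar $T^{2/3}$ rate for paid observations becomes $(L^*)^{2/3}$.

## VII. CONCLUSIONS

We determined the label complexity of online classification on arbitrary streams, for every pool, together with the worst-case cost of limiting the number of classifiers in a decision. All guarantees hold in expectation, for streams fixed in advance. Two questions remain open: whether the audit rate in Theorem 1 is optimal, and whether the factor $D$ on the eluder term in Corollary 1 is necessary.

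## APPENDIX A: PROOFS OF THEOREM 1 AND COROLLARY 1

The lemmas concern one run, conditioned on the history before it starts. Sums over $t$ range over the slots of that run. Whether slot $t$ belongs to the run is known before slot $t$. We assume

$$p=\frac{1000hJ}R\le1,\qquad 0<\gamma\le\min\Big\{\frac12,\frac M{200J}\Big\},\qquad M\le2J.\tag{2}$$

Then $2\eta_0/p\le1$, so $q_t$ is a probability. Set $\hat g_t(f)=z_t(f)=0$ whenever Step 4 does not update $f$.

Write $\mathbb E_t$ for expectation given the history before slot $t$. Let $\mu_t=\mathbb E_tm_t$, and let $\ell_t=P\{f:f(x_t)\ne y_t\}$ be the error probability of $F_1$.

**Lemma 1.** *In each slot, the expected number of panel members other than the first is at most $2\gamma$. Moreover, $\mathbb E_tu_t\le3\mu_t$ and*

$$\mu_t-\ell_t+\frac\gamma2\,\mathbb E_t[u_t\chi_t]\le\frac{5\gamma}M\mu_t.\tag{3}$$

*Proof:* Drop the index $t$. Let $\pi_a$ be the probability that a draw from $P$ gives label $a$. In a challenge, $F_2$ gives $a$ while $F_1$ does not with probability $\pi_a(1-\pi_a)$. In that case, at most $1/(1-\pi_a)$ further members are activated on average. A challenge therefore adds at most $1+\sum_a\pi_a=2$ members on average.

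There is no challenge with probability at least $1/2$, so $\ell\le2\mu$. If $\hat y=y$, then $u=\ell$. Hence $\mathbb Eu\le\ell+\mu\le3\mu$. For $M=1$ we have $\mu=\ell$, and (3) follows.

Let $M\ge2$. A challenge corrects a wrong $F_1$ with probability $\ell(1-\ell)^{M-1}$. It spoils a correct $F_1$ with probability at most

$$(1-\ell)\ell^{M-1}\le\frac{\ell}{M-1}\le\frac{4\mu}M.$$

Thus $\mu-\ell\le\gamma\big(4\mu/M-\ell(1-\ell)^{M-1}\big)$. Splitting according to whether $\hat y=y$, and using Bernoulli's inequality,

$$\frac12\mathbb E[u\chi]\le\frac\ell2\,\mathbf 1\Big\{\ell\le\frac1{2M}\Big\}+\frac\mu{4M}\le\ell(1-\ell)^{M-1}+\frac\mu{4M}.$$

These two bounds give (3). ∎

**Lemma 2.** *On any stream and for every $f$, the running sum of $\hat g_t(f)$ never exceeds $R$ during a run. Consequently,*

$$\mathbb E\sum_t\big(m_t-\mathbf 1\{f(x_t)\ne y_t\}\big)\le R.$$

*This remains true if the run is cut short at a stopping time.*

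*Proof:* For an updated classifier, $z_t(f)\le2\eta_{j(f)}/(pq_t)\le1$. Hence $W\le e^{h+1}$ throughout the run, including after its last update. Comparing $w(f,j)$ with its initial value gives

$$\sum_{t:\ f\text{ in stage }j}\frac{z_t(f)}{\eta_j}\le\frac{h+1+\ln K+(j+1)\ln2}{\eta_j}\le\frac{2(h+j)}{\eta_j}=2^{j-1}R.$$

Let $j^*$ be the stage of $f$ in the latest slot. The terms $\gamma\chi_t/(2p)$ credited to $f$ add up to $\gamma n(f)/(2p)$. Summing over $j\le j^*$ and using the definition of a stage,

$$\sum_t\hat g_t(f)+\frac{\gamma n(f)}{2p}\le2^{j^*}R\le R+\frac{\gamma n(f)}{2p}.$$

This proves the first claim.

Given the past and $\hat y_t$, the mean of $\hat g_t(f)$ is zero for $f\notin S_t$. For $f\in S_t$ it is $-1+m_t(1+\mathbf 1\{f(x_t)=y_t\})$. In both cases it equals $m_t-\mathbf 1\{f(x_t)\ne y_t\}$. Optional stopping gives the second claim. ∎

From now on suppose that $L^*\le L$. Lemma 2 gives

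$$\mathbb E\sum_t\mu_t\le L+R=JR.\tag{4}$$

**Lemma 3.** *A run triggers Step 5 with probability at most $0.48$.*

*Proof:* Write $w(f)=w(f,j(f))$ for the current weight before slot $t$. By the mean computed in Lemma 2 and by (3),

$$\sum_fw(f)\,\mathbb E_tz_t(f)=V\Big(\mu_t-\ell_t+\frac\gamma2\mathbb E_t[u_t\chi_t]\Big)\le\frac{5\gamma}MV\mu_t.$$

Given $\hat y_t$, for $f\in S_t$ the mean of $z_t(f)^2$ is at most $\eta_{j(f)}^2(1+4m_t/q_t)/p$. Since $q_t\ge u_t$ and $\eta_j\le\eta_0$,

$$\sum_fw(f)\,\mathbb E_tz_t(f)^2\le\frac{\eta_0V}p\,\mathbb E_t[u_t+4m_t]\le\frac{7\eta_0}pV\mu_t.$$

Let $W_t$ be the total weight after slot $t$. We have $V\le\eta_0W_{t-1}$, and $e^z\le1+z+z^2$ for $z\le1$. Therefore

$$\mathbb E_tW_t\le(1+\kappa\mu_t)W_{t-1},\qquad\kappa=\eta_0\Big(\frac{5\gamma}M+\frac{7\eta_0}p\Big).$$

So $W_t\exp(-\kappa\sum_{s\le t}\mu_s)$, stopped at the end of the run, is a nonnegative supermartingale starting at $1$. If Step 5 is triggered, then either its final value exceeds $e^{h/2}$ or $\kappa\sum_t\mu_t>h/2$. By Markov's inequality, (4) and (2), the probability of this is at most

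$$e^{-h/2}+\frac{2\kappa JR}h=e^{-h/2}+\frac{40\gamma J}M+\frac{224hJ}{pR}\le0.05+0.2+0.224.\qquad∎$$

The next proof uses the standard device of partitioning into eluder sequences [14].

**Lemma 4.** *The expected number of labels requested in a run is at most*

$$ChJ^2+\min\Big\{\frac{C\mathfrak e}\gamma\ln T\,\ln(KT),\ \frac{8hT}R\Big\}.$$

*Proof:* We must bound the expected sum of $q_t\le u_t+2\eta_{j_t}/p$ over audited slots with $S_t\ne\emptyset$. By Lemma 1 and (4), the terms $u_t$ contribute at most $3pJR=3000hJ^2$.

The terms $2\eta_{j_t}/p$ contribute at most $2\eta_0T=8hT/R$. We now bound them in a second way. Since $1-\chi_t\le2Mu_t$, the slots that are not quiet contribute at most

$$2\eta_0\cdot2M\cdot3JR=48hMJ\le96hJ^2.$$

Fix $j$ and consider the audited quiet slots with $j_t=j$. For each of them choose a dissenter $f_t$ in stage $j$. The number of earlier audited quiet slots of the run in which $f_t$ dissented is

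$$n(f_t)<\frac{2pR}\gamma(2^{j+1}-1).$$

Color the chosen slots in time order. Give $t$ the first color not used on an earlier slot in which $f_t$ dissented. Since $2pR/\gamma\ge1$, this uses at most $2^{j+2}pR/\gamma$ colors.

If $s<t$ have the same color, then $f_t(x_s)=\hat y_s$, while $f_t(x_t)\ne\hat y_t$. Each color class is therefore an eluder sequence $(x_t,\hat y_t,f_t)$ and has at most $\mathfrak e$ slots. Stage $j$ thus contributes at most

$$\frac{2\eta_j}p\cdot\frac{2^{j+2}pR}\gamma\cdot\mathfrak e=\frac{32(h+j)\mathfrak e}\gamma.$$

Finally, $n(f)\le T$ implies $j\le\log_2(T+1)$. Summing over $j$ completes the proof. ∎

*Proof of Theorem 1:* If $\Gamma=J$, use panel limit $1$ and $\gamma=1/(200J)$. No challenge is then held. Otherwise use panel limit $M_0=\min\{M,\lceil J\rceil\}$ and $\gamma=\min\{\varepsilon/2,\ M_0/(200J)\}$.

In both cases (2) holds for the panel limit used, $1/\gamma\le200\Gamma$, and the algorithm is $(M,\varepsilon)$-frugal. By Lemma 3, the expected number of runs is at most $2$. Sum Lemma 2, applied to the best classifier, and Lemma 4 over the runs. ∎

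*Proof of Corollary 1:* We use the experts of [16], restricted so that they stay consistent with $\mathcal F$. There is one expert for each $I\subseteq\{1,\dots,T\}$ with $|I|\le D$. It keeps the set of classifiers that agree with all of its past outputs. The instance $x_t$ splits this set in two. The expert outputs the label of the part with the larger Littlestone dimension, breaking ties by a fixed rule and giving the empty set dimension $-1$. If $t\in I$ and the other part is nonempty, it outputs the other label instead.

Choosing the other label lowers the dimension. Hence every $f\in\mathcal F$ is reproduced on the stream by some expert. Conversely, each expert's set stays nonempty, so its outputs on the stream are those of some $f\in\mathcal F$.

The eluder sequences in Lemma 4 are subsequences of the stream, so they still have length at most $\mathfrak e$. Apply Theorem 1 with $R/2$ to these at most $(T+1)^D$ experts. ∎

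## APPENDIX B: PROOF OF THEOREM 2

*(a) The eluder term.* Let $n=\lceil8R\rceil$ and $k=\min\{\mathfrak e-1,\lfloor T/n\rfloor\}\ge1$. Take an eluder sequence of length $k+1$.

The base stream consists of $k$ blocks, where block $s$ is $n$ copies of $(x_s,a_s)$. It then repeats its last pair until time $T$. On it, $f_{k+1}$ makes no mistake. Alternative stream $s$ has the same first $s-1$ blocks and then repeats $(x_s,f_s(x_s))$. On it, $f_s$ makes no mistake.

Run the algorithm on the base stream and on alternative $s$ with the same coins. If it requests no label in block $s$, it makes the same predictions there on both streams, and so makes at least $n$ mistakes in total. This event has probability at most $2R/n\le1/4$. Hence

$$Q\ge3k/4\ge c\min\{\mathfrak e,T/R\}.$$

*(b) The noise term.* We place the biased-coin construction of [17], [18] on a shattered tree, as in [16]. Assume $L\ge\max\{D,16R\}$. Put $n=\lfloor L/D\rfloor$ and $\theta=4R/L\le1/4$, so that $L/2\le nD\le L$.

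Choose a path uniformly at random, and let $f^*$ agree with it. Block $s$ presents the $s$-th instance on the path $n$ times. Each label is independently that of the path's edge with probability $\frac12+\theta$, and that of the sibling edge otherwise. After the $D$ blocks, repeat the last instance with the label given by $f^*$. Then $f^*$ makes at most $L$ mistakes, and no prediction has smaller conditional error probability than $f^*$.

Condition on everything before block $s$, and let $Q_s$ be the conditional expected number of labels requested in that block. The next edge is uniform, and for one of its two values the expected number of requests is at most $Q_s$. The two label distributions have Kullback–Leibler divergence at most $16\theta^2$. By the chain rule and Pinsker's inequality, the two laws of the observations in the block are within total variation distance $\theta\sqrt{8Q_s}$.

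Each prediction in the block therefore differs from the path's label with probability at least $(1-\theta\sqrt{8Q_s})/2$. Such a prediction has excess error probability at least $2\theta$. By Jensen's inequality,

$$R\ge\theta nD\big(1-\theta\sqrt{8Q/D}\big).$$

Since $\theta nD\ge2R$, this forces $Q\ge D/(32\theta^2)=DL^2/(512R^2)$.

Every pool shatters a tree of depth $1$, so $Q\ge cJ^2$ when $L\ge16R$. When $L<16R$, the same follows from the bound $Q\ge3/4$ in (a). ∎

## APPENDIX C: PROOF OF THEOREM 3

We may assume $L\ge16R$, since otherwise $\Gamma\le17$ and Theorem 2 applies. We may also assume $M\le K$, since a larger panel reveals nothing more.

We use random streams with i.i.d. slots. Each slot has a uniform bit $y_t^0$ and an independent *error set* $E_t\subseteq\{1,\dots,K\}$, whose law is invariant under permutations. The instance is $x_t(i)=y_t^0\oplus\mathbf 1\{i\in E_t\}$.

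The law of $E_t$ is a mixture. For each $i$, one component, of probability $n/T$, is called *solo for $i$* and has $E_t=\{i\}$. Let $\beta=\Pr(i\in E_t)$.

The next lemma makes voting useless. Its second construction uses moment matching, a familiar tool for minimax lower bounds [19].

**Lemma 5.** *Let $r$ be the least positive integer with $2^{r+1}/(r+1)!\le1/J$, so that $r=O(\ln 2J)$. Let $n$ be either of*

$$n_A=\min\Big\{\frac L4,\frac R\varepsilon,\frac T{4K}\Big\},\qquad n_B=\min\Big\{\frac L{16r^2M},\frac T{4K}\Big\}.$$

*There is a mixture as above, with $\beta T\le L/4$, for which every $(M,\varepsilon)$-frugal algorithm satisfies*

$$\mathbb E\sum_t\mathbf 1\{\hat y_t\ne y_t^0\}\ge\beta T-R.\tag{5}$$

*This holds even if the label returned in slot $t$ is replaced by any function of $t$ and the variables of that slot.*

*Proof:* For $n=n_A$, let $E_t=\emptyset$ in all slots that are not solo, so that $\beta=n/T$. The output of the first panel member is independent of $E_t$, and so is the decision to activate a second member. Without a second member, the error probability is at least $\beta$. The left side of (5) is thus at least $\beta(1-\varepsilon)T\ge\beta T-R$.

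Now let $n=n_B$. The Markov brothers' inequality says that a polynomial $g$ of degree at most $r$ satisfies

$$|g'(0)|\le2r^2M\max_{[0,1/M]}|g|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[0,1/M]$, of total variation at most $2r^2M$, such that $\int g\,d\sigma=g'(0)$ for all these polynomials.

A *$u$-random set* contains each index independently with probability $u$. Add two components to the solo slots:

- with mass $\frac nT\sigma^-(du)$, $E_t$ is a $u$-random set;
- with mass $\frac nT\sigma^+(du)$, $E_t$ is the complement of a $u$-random set.

These have total mass at most $L/(8T)\le1/8$, and the solo slots have mass at most $1/4$. With the remaining probability let $E_t=\emptyset$. Then $\beta T\le n+L/8\le L/4$.

Let $a_k$ be the probability that exactly $k$ of $M$ given classifiers lie in $E_t$. Let $b_k(u)=\binom Mku^k(1-u)^{M-k}$. For $1\le k\le M-1$ we have $b_k'(0)=M\mathbf 1\{k=1\}$, so

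$$a_k=\frac nT\Big(b_k'(0)+\int b_k\,d\sigma^-+\int b_{M-k}\,d\sigma^+\Big).$$

Hence $a_k-a_{M-k}=\frac nT(\xi_k-\xi_{M-k})$, where $\xi_k=b_k'(0)-\int b_k\,d\sigma$.

The derivative of $b_k$ is $M$ times a difference of two Bernstein basis polynomials of degree $M-1$. Iterating gives $\sum_k|b_k^{(i)}(u)|\le(2M)^i$ on $[0,1]$. The remainders $\rho_k$ of the degree-$r$ Taylor expansions at $0$ therefore satisfy

$$\sum_k|\rho_k(u)|\le\frac{2^{r+1}}{(r+1)!}\le\frac1J\qquad\text{for }0\le u\le\frac1M.$$

Since $\xi_k=-\int\rho_k\,d\sigma$, we obtain

$$\sum_{k=1}^{M-1}|a_k-a_{M-k}|\le\frac{4r^2Mn}{JT}\le\frac RT.\tag{6}$$

By permutation invariance, the outputs of $M$ adaptively chosen distinct classifiers have the same joint law with $y_t^0$ as those of $M$ fixed ones. The least error probability attainable from them is $\frac12\sum_{k=0}^M\min\{a_k,a_{M-k}\}$. On the other hand,

$$\beta=\frac12\sum_{k=0}^M\Big(\frac kMa_k+\Big(1-\frac kM\Big)a_{M-k}\Big).$$

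The terms $k=0$ and $k=M$ of these two sums agree, because $a_0\ge\frac12\ge a_M$. Every other pair of terms differs by at most $|a_k-a_{M-k}|$. Thus (6) gives (5). ∎

**Lemma 6.** *For either value of $n$, we have $Q\ge cKn/R$.*

*Proof:* If $n<12R$, then $Kn/R\le\min\{12K,T/R\}$. If $Kn<8L$, then $Kn/R\le8J$. Theorem 2 covers both cases, so assume $n\ge12R$ and $Kn\ge8L$.

Split the horizon into $B=\lfloor n/(12R)\rfloor$ windows of length at most $2T/B$. Let $U_{i,b}$ be the set of slots in window $b$ that are solo for $i$. Then $\mathbb E|U_{i,b}|\le2n/B\le48R$. The base stream has labels $y_t^0$. Stream $(i,b)$ has the same instances, with the labels on $U_{i,b}$ flipped.

On either stream, the number of mistakes of $f_i$ is at most a binomial variable of mean $\beta T\le L/4$. It exceeds $L$ with probability at most $(e/4)^L\le T^{-5}$. Recall that $R\ge1$, and that $Q\ge3/4$ by Appendix B. On each of these random streams, the expected regret to $f_i$ is therefore at most $2R$, and the expected number of labels is at most $2Q$.

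On stream $(i,b)$, the expected regret to $f_i$ equals

$$\mathbb E\sum_t\mathbf 1\{\hat y_t\ne y_t^0\}-\beta T+2\,\mathbb E\sum_{t\in U_{i,b}}\mathbf 1\{\hat y_t=y_t^0\}.$$

So (5) gives, on that stream,

$$\mathbb E\sum_{t\in U_{i,b}}\mathbf 1\{\hat y_t=y_t^0\}\le\frac{3R}2.\tag{7}$$

Run the algorithm on all the streams with the same coins. Its predictions on stream $(i,b)$ and on the base stream agree until it has requested a label in $U_{i,b}$.

On the base stream, it classifies at least $Kn-L/4-2R\ge7Kn/8$ solo slots correctly in expectation. Future slots are independent of the past, so a request in $U_{i,b}$ is followed by at most $48R$ further slots of $U_{i,b}$ in expectation. Hence, in expectation, at most $96RQ$ solo slots come after a request in their own set. Summing (7) over all $(i,b)$,

$$\frac{7Kn}8-96RQ\le\frac{3R}2KB\le\frac{Kn}8.$$

Thus $Q\ge Kn/(128R)$. ∎

*Proof of Theorem 3:* Apply Lemma 6 with $n_A$ and with $n_B$. The claim follows from $L/R\ge J/2$ and $\Gamma\le\min\{J,1/\varepsilon\}+J/M$. ∎

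## APPENDIX D: PROOF OF THEOREM 4

*Upper bound.* Run $k=0,1,\dots$ uses the parameters of Theorem 1 for $L_k=2^k$, $R_k=2000h\Psi(L_k)$, $\varepsilon=1$ and $M=\lceil1+L_k/R_k\rceil$. The condition on $R_k$ holds because $\Psi(L_k)\ge\sqrt{L_k}\ge1$. Let $Q_k$ be the bound of Lemma 4 for these parameters. We also end run $k$ as soon as it has requested more than $10Q_k$ labels.

Each of $\delta$, $\delta L_k^2/R_k^2$ and $\delta\min\{\mathfrak e,T/R_k\}$ is at most $\Psi(L_k)$. By Lemma 2, the expected priced regret of run $k$, given that it starts, is at most

$$R_k+\delta(10Q_k+1)=\tilde O(\Psi(L_k)).$$

Once $L_k\ge L^*$, Lemmas 3 and 4 and Markov's inequality show that run $k$ is followed by another with probability at most $0.58$. Now $\Psi(2L)\le2^{2/3}\Psi(L)$ and $0.58\cdot2^{2/3}<1$, so these runs cost $\tilde O(\Psi(L^*))$ in total. So do the $O(\ln T)$ earlier runs.

*Lower bound.* Suppose that the priced regret is at most $G$ on all streams with $L^*\le L$. Two error-free streams can share their first instance and differ in its label, so $G\ge1/2$. Put $R=2G$. If $R>T/16$ we are done, since $\Psi(L)\le2T$.

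On the streams of Appendix B(a), and on average over those of B(b), the regret is nonnegative. There the regret is thus at most $R$ and the expected number of labels is at most $G/\delta$. This is all that those two arguments use.

Part (a) gives $G/\delta\ge c\min\{\mathfrak e,T/G\}$, and hence $G\ge c\min\{\delta\mathfrak e,\sqrt{\delta T}\}\ge c\delta$. If $L\ge16R$, part (b) gives $G^3\ge c\delta L^2$. If $L<16R$, the same inequality follows from $G\ge c\delta$ and $G>L/32$. Therefore $G\ge c\Psi(L)$. ∎
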